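# FACET IDENTIFICATION AND QUADRATIC WORKSPACE: AN ORACLE TIME-SPACE TRADE-OFF FOR BOUNDED INTEGER PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT.

Padberg and Rao showed that a bounded integer program, full-dimensional or not, is solvable in polynomial time and space if violated facets can be identified in polynomial time and space. We determine, up to logarithmic factors, the space that this reduction needs when the identification routine is used as a black box.

For zero-one programs in $n$ variables and fixed $0<\delta\le1$, every randomized algorithm with $n^{2-\delta}$ bits of workspace needs $2^{\Omega(n^\delta/\log^2 n)}$ calls. The hard polytopes are not full-dimensional, and the routine merely returns the first violated member of a fixed list of $O(n)$ equations with small coefficients. For variables in $\{0,\dots,\Delta\}$, with $\log\Delta$ polynomial in $n$, polynomially many calls require $\Omega(n^2\log(\Delta+1)/\log^3 n)$ bits.

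Conversely, $O(n^2\log(n\Delta))$ bits and polynomially many calls suffice for every routine if computation between calls is free. The same workspace suffices in polynomial time if the coefficients of the objective and of the returned inequalities are polynomial in $n\Delta$.

## RESUME.

Nous étudions l'espace nécessaire pour résoudre un programme en variables entières bornées lorsque l'identification des facettes est donnée par un oracle. Avec $n$ variables bivalentes et $n^{2-\delta}$ bits de mémoire, où $0<\delta\le1$ est fixé, tout algorithme probabiliste exige $2^{\Omega(n^\delta/\log^2 n)}$ appels pour certains polytopes qui ne sont pas de pleine dimension. Inversement, $O(n^2\log n)$ bits et un nombre polynomial d'appels suffisent si le calcul entre les appels n'est pas compté.

## 0. INTRODUCTION.

This paper concerns the memory needed to turn a method for finding violated facets into a method for optimization. The problem to be solved is

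$$\text{(P1)}\qquad \max\{px \mid x\in\mathcal D\},\qquad \mathcal D\subseteq Z=\{0,1,\dots,\Delta\}^n,$$

where $p$ is an integer vector and $n\ge2$. We write $P_I=\operatorname{conv}\mathcal D$ and $\bar p=1+\max_j|p_j|$. Logarithms are to base two.

As in Padberg and Rao [16], the dimension of $P_I$ is arbitrary. A valid inequality is called facet-defining if it is tight at $\dim P_I$ or more affinely independent integer points of $P_I$. Both halves of a valid equation are therefore facet-defining. The polytope is known only through a *routine* for the following problem.

**Facet Identification Problem:** For a rational vector $y$, exhibit a facet-defining inequality $fx\le f_0$ with $fy>f_0$, or report that $y\in P_I$.

By [16], a routine that is polynomial in time and space gives an algorithm of the same kind for (P1). See also Grötschel, Lovász and Schrijver [9] and Karp and Papadimitriou [12]. Padberg and Rao point out that their algorithm, the Russian or ellipsoid method, can discard each constraint after using it. It does keep an $n\times n$ matrix, although a solution of (P1) occupies only about $n\log(\Delta+1)$ bits. We show that every general method must keep something of nearly this quadratic size, or else make more than polynomially many calls.

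To cover all methods at once, we consider the following *scheme* with workspace $S$ and $T$ calls.

**Step 0:** (Initialization) Set $t=1$ and let $\sigma$ be the string of $S$ zeros.

**Step 1:** (Trial point) Set $y=Y_t(\sigma)$. If $t=T+1$, output $y$ and stop.

**Step 2:** (Identification and updating) Call the routine at $y$. Replace $\sigma$ by $U_t(\sigma,\text{answer})\in\{0,1\}^S$ and $t$ by $t+1$. Go to Step 1.

The maps $Y_t$ and $U_t$ are arbitrary and may depend on $n$, $\Delta$ and $p$. Their evaluation is free. The output may also be a declaration of infeasibility. A randomized scheme is a probability distribution over schemes, so random bits are free too. Every algorithm that learns about $P_I$ only from the routine, and keeps its trial points and other data in $S$ bits, has this form.

The main result, Theorem 3.1, is that a randomized scheme which solves (P1) with probability at least $1/2$, for every polytope and every routine, must satisfy

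$$\log T=\Omega\Big(\frac{q}{\log q}\Big),\qquad q=\frac{n^2\log^2(\Delta+1)}{S\log(4n\Delta)},$$

whenever $S\ge n\log(\Delta+1)$ and $q$ is sufficiently large. The routine in the proof just goes through a short, fixed list of equations until it meets a violated one.

For continuous convex optimization, the question of memory was raised by Woodworth and Srebro [18]. Marsden, Sharan, Sidford and Valiant [13] showed that nearly linear memory costs a polynomial factor in the number of calls. This was strengthened in [3], [5] and [14], and algorithms trading memory for calls appear in [4]. Raz [17] proved that learning a parity from random equations needs quadratic memory or exponentially many samples.

The closest results concern finding a point in a convex set that contains a ball of radius $\varepsilon$. Blanchard [2] proved lower bounds polynomial in $1/\varepsilon$, for deterministic algorithms with subquadratic memory and for randomized ones with memory below $n^{5/4}$. Yu and Blanchard [19] obtained exponential trade-offs at high accuracy. To our knowledge, these results do not cover integer polytopes or facet-defining answers.

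In our setting each answer is an exact equation of the polytope, there are only $O(n)$ such equations in the list, and a forgotten one can be recovered by repeating a call. We take from [13] the idea that producing independent vectors orthogonal to unread rows of a random matrix uses up memory. The idea of multiplying costs over nested levels is in [2]. The new step is to charge all levels to the same memory at once, by counting inversions in the order in which the equations are read.

Section 1 shows that small workspace forces this order to have few inversions, from whatever moment it is observed. Section 2 shows that a sequence with this property must be very long. Section 3 combines the two facts. Section 4 gives two algorithms whose workspace nearly meets the lower bound.

The lower bound concerns black-box use of the routine, and says nothing about an explicitly given problem such as $b$-matching. Its proof relies on valid equations, and we do not know whether it extends to full-dimensional zero-one polytopes. For zero-one programs it is nearly sharp at both ends, linear workspace and polynomially many calls. We have no matching algorithm in between.

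## 1. THE ORDER IN WHICH EQUATIONS ARE READ.

Define

$$H=4n\Delta,\qquad N=\Big\lfloor \frac{n\log(\Delta+1)}{2\log H}\Big\rfloor. \tag{1.1}$$

Since $\Delta+1\le H$, we have $N\le n/2$, and hence

$$N+1\le n\le H/4,\qquad H^{2N}\le(\Delta+1)^n. \tag{1.2}$$

Draw $x^*$ uniformly from $Z$. Independently draw an $N\times n$ matrix $A$, with rows $a^1,\dots,a^N$, whose entries are independent and uniform in $\{0,\dots,H-1\}$. Put $b=Ax^*$, and let $\mathcal D$ be any set with

$$x^*\in\mathcal D\subseteq\{x\in Z\mid Ax=b\}.$$

Given $y$, the routine finds the least $i$ with $a^iy\ne b_i$ and returns the violated half of the equation $a^ix=b_i$. We then say that equation $i$ is *read*. A point with $Ay=b$ is called *complete*. At a complete point the routine may give any correct answer.

For example, $\mathcal D$ may consist of all solutions in $Z$. Alternatively, take $\mathcal D=\{x^*\}$ and continue the list with the equations $x_j=x_j^*$. In that case the list has at most $3n/2$ members, and every coefficient of a variable in a returned inequality is less than $H$ in absolute value.

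Fix a deterministic scheme. As these instances are feasible, we may assume that it always outputs a point. We count the output as trial point number $T+1$.

A *configuration* is a pair $(t,\sigma)$. The *run* from a configuration is followed until the first complete trial point, or through trial point $T+1$ if there is none. Its *record* is the word listing the first violated equation at each incomplete trial point. Its *reading order* $\pi=(j_1,\dots,j_k)$ lists the distinct letters of the record by first appearance.

An *inversion* of $\pi$ is a pair $1\le i<j\le N$ such that $j$ is in $\pi$, while $i$ either follows $j$ or is absent. Their number is denoted by $\operatorname{inv}(\pi)$.

We use the following standard observation; see [15].

**Proposition 1.1.** A linear subspace of $\mathbb R^n$ of codimension $k$ contains at most $H^{n-k}$ points of $\{0,\dots,H-1\}^n$.

*Proof.* Some $n-k$ coordinates determine each point of the subspace. ∎

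**Lemma 1.2.** Suppose that two systems $(A,b)$ and $(A',b')$ give the same reading order $(j_1,\dots,j_k)$ from the same configuration.

(i) If they share equations $j_1,\dots,j_l$, their runs agree up to and including the first reading of $j_l$.

(ii) If they share all $k$ equations and both runs end at complete points, these points are equal.

*Proof.* For (i), suppose that the runs have agreed so far and have read exactly $j_1,\dots,j_{h-1}$, where $h\le l$. They have the same next trial point $y$. Both must still read $j_h$ before any other new equation. So in both runs the answer at $y$ has its index in $\{j_1,\dots,j_h\}$. It is therefore the violated equation of least index in that set. The two systems share these equations, so the answers and the next configurations agree. Induction proves (i).

For (ii), the runs agree until all $k$ equations have been read. After that, consider a common trial point. If it violates one of the $k$ equations, both runs read the violated one of least index. If it violates none, it is complete for both systems, because neither record contains any other letter. ∎

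The lemma shows that the times at which the equations are first read need not be specified. This is why the next estimate does not depend on the length of the run.

**Lemma 1.3.** Fix $x^*$, a configuration, and a sequence $\pi$ of distinct indices. The probability over $A$ that the run has reading order $\pi$ is at most $H^{-\operatorname{inv}(\pi)}$.

*Proof.* Let $\mathcal A$ be the set of matrices giving the order $\pi=(j_1,\dots,j_k)$. For $A\in\mathcal A$, let $y^l$ be the point at which $j_l$ is first read, and put $z^l=y^l-x^*$. Then

$$a^iz^l=0\quad\text{for } i<j_l,\qquad a^{j_l}z^l\ne0. \tag{1.3}$$

These triangular relations show that $z^1,\dots,z^k$ are linearly independent.

Count the members of $\mathcal A$ by choosing rows $j_1,\dots,j_k$ in that order, and then the remaining rows. Consider only partial choices that extend to a member of $\mathcal A$. By Lemma 1.2(i), once rows $j_1,\dots,j_l$ are chosen, $z^l$ is determined.

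Let $c_i$ be the number of inversions with smaller member $i$. When row $i$ is to be chosen, (1.3) requires it to be orthogonal to $c_i$ independent vectors that are already determined. By Proposition 1.1 there are at most $H^{n-c_i}$ choices. Hence $|\mathcal A|\le H^{Nn-\operatorname{inv}(\pi)}$. ∎

**Lemma 1.4.** The probability over $(A,x^*)$ that the run from the initial configuration reaches a complete point after reading at most $N/2$ distinct equations is at most $2\cdot2^{-N}$.

*Proof.* There are at most $(N+1)^{N/2}$ reading orders of length at most $N/2$. Let $y$ be the complete point reached.

*Case 1: $y\ne x^*$.* Fix $x^*$ and the order $\pi$. By Lemma 1.2(ii), the rows in $\pi$ determine $y$. Each of the other rows, of which there are at least $N/2$, is orthogonal to $y-x^*\ne0$. By Proposition 1.1 and (1.2), this case has probability at most
$$(N+1)^{N/2}H^{-N/2}\le2^{-N}.$$

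*Case 2: $y=x^*$.* Fix $A$. By Lemma 1.2(ii), $x^*$ is determined by $\pi$ and the numbers $b_j$ for $j$ in $\pi$. Each $b_j$ has at most $nH\Delta\le H^2$ possible values. So at most $(N+1)^{N/2}H^N\le H^{3N/2}$ vectors $x^*$ fall under this case. By (1.2), its probability is at most $H^{-N/2}\le2^{-N}$. ∎

## 2. WORDS WITH FEW INVERSIONS.

Let $w=w_1\cdots w_T$ be a nonempty word over $\{1,\dots,N\}$. A pair $i<j$ is *inverted at position $u$*, where $1\le u\le T+1$, if $j$ occurs in $w_u\cdots w_T$ and $i$ does not occur there before the first $j$. Throughout this section, at most $I$ pairs are inverted at each position.

An interval $J=[t,u)$ consists of the positions $t,\dots,u-1$ and may be empty. Let $R(J)$ be its set of letters and $D(J)=|R(J)|$. Define

$$\psi(J)=\big|\{(i,j)\mid i<j,\ i\notin R(J),\ (i,j)\text{ is inverted at }u\}\big|. \tag{2.1}$$

Thus $0\le\psi(J)\le I$. We shall shrink an interval repeatedly. The inversions counted by $\psi$ are never lost in this process.

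**Proposition 2.1.** If $J'$ is a subinterval of $J$, every pair counted by $\psi(J)$ is counted by $\psi(J')$.

*Proof.* Let $J=[t,u)$ and let $(i,j)$ be counted by $\psi(J)$. The letter $i$ is absent from position $t$ up to the first $j$ at or after $u$. Hence $i\notin R(J')$, and the pair is inverted at the right endpoint of $J'$. ∎

**Lemma 2.2.** Let $m,r$ be positive integers with $2rm\le D(J)\le2^rm$. Then $J$ has a strictly shorter subinterval $J'$ such that either

(i) $J'$ is nonempty, is at most half as long as $J$, and satisfies $D(J')\ge D(J)-2rm$; or

(ii) $\psi(J')-\psi(J)\ge \frac m6\,\big(D(J)-D(J')\big)$.

*Proof.* Call the $2rm$ largest letters of $R(J)$ *high*, and its other letters *low*. List the high letters by first occurrence in $J$, and divide this list into $2r$ consecutive groups of size $m$.

Cut consecutive intervals $J_1,\dots,J_{2r}$ from the beginning of $J$, so that $J_k$ ends with the first occurrence of the last letter of group $k$. Every letter of group $k$ occurs in $J_k$.

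For $e\in\{0,r\}$ and $0\le s\le r$, put
$$J(e,s)=J_{e+1}\cup\dots\cup J_{e+s},$$
where $J(e,0)$ is the empty interval at the start of $J_{e+1}$. Let $G(e,s)$ be the number of low letters missing from $J(e,s)$. This number is nonincreasing in $s$.

*Case 1: $G(e,r)\le rm$ for both values of $e$.* Each of the disjoint intervals $J(0,r)$ and $J(r,r)$ misses at most $rm$ low letters and at most $rm$ high letters. The shorter of them satisfies (i).

*Case 2: $G(e,r)>rm$ for some $e$.* There is an $s<r$ with $G(e,s+1)\ge G(e,s)/2$. Otherwise we would have $G(e,r)<2^{-r}D(J)\le m$. Take $J'=J(e,s)$. Since $G(e,s)>rm$,

$$D(J)-D(J')\le 2rm+G(e,s)\le3G(e,s). \tag{2.2}$$

Let $i$ be a low letter missing from $J(e,s+1)$, and let $j$ belong to group $e+s+1$. Then $i<j$ and $i\notin R(J')$. The interval $J_{e+s+1}$ immediately follows $J'$ and contains $j$ but not $i$. So $(i,j)$ is counted by $\psi(J')$. It is not counted by $\psi(J)$, because $i\in R(J)$. By Proposition 2.1,

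$$\psi(J')-\psi(J)\ge m\,G(e,s+1)\ge m\,G(e,s)/2.$$

Together with (2.2), this gives (ii). ∎

**Theorem 2.3.** Suppose that $w$ has $D$ distinct letters and at most $I$ inverted pairs at each position. For all positive integers $m,r$ with $D\le2^rm$,

$$D<2rm\log(2T)+\frac{6I}{m}. \tag{2.3}$$

*Proof.* Start with the whole word, and apply Lemma 2.2 until the current interval has fewer than $2rm$ distinct letters. The process ends because the intervals get shorter.

There are at most $\log T$ steps of type (i), and each loses at most $2rm$ letters. By Proposition 2.1, $\psi$ never decreases, and it stays between $0$ and $I$. So the steps of type (ii) together lose at most $6I/m$ letters. Adding these losses to the final number of letters gives (2.3). ∎

**Remark 2.4.** For $I\ge D$, the theorem gives an exponent of order $D^2/I$, up to the logarithm of this ratio. This is close to best possible.

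Divide $N=gk$ letters into consecutive increasing blocks $B_1,\dots,B_g$ of length $k$. Put $W_1=B_1$ and $W_{j+1}=W_jB_{j+1}W_j$. In $W_g$, every block above $B_j$ is immediately followed by a copy of $W_j$. From any position, a letter of $B_j$ can therefore be overtaken only by letters of $B_j$ and of one higher block. Thus $W_g$ has at most $2N^2/g$ inverted pairs at each position, and its length is less than $N2^g$.

## 3. NECESSITY OF QUADRATIC WORKSPACE.

Every suffix of a record is itself the record of the run from some configuration. This connects the two preceding sections.

**Theorem 3.1.** Let $S\ge n\log(\Delta+1)$, and suppose that

$$q=\frac{n^2\log^2(\Delta+1)}{S\log(4n\Delta)}\ \ge\ 10^4.$$

Suppose that a randomized scheme with workspace $S$ and $T$ calls outputs a point of $P_I$ with probability at least $1/2$ on the random instance of Section 1, with the routine defined there. Then

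$$\log(2T)\ \ge\ \frac{q}{10^4\lceil\log q\rceil}. \tag{3.1}$$

The same conclusion holds if the scheme merely produces a complete trial point with probability greater than $3\cdot2^{-N}$.

*Proof.* The assumption on $S$ gives $q\le n\log(\Delta+1)/\log H$. Hence $q\le n$ and $N\ge q/2-1\ge4999$. In particular, it suffices to prove the last assertion. From (1.1) we also obtain

$$S\ge2N\log H,\qquad \frac q{16}\le\frac{N^2\log H}{S}\le\frac q4. \tag{3.2}$$

By averaging, we may take the scheme to be deterministic. If $T+1>2^S$, then $\log(2T)>S\ge n\ge q$ and we are done. So assume that there are at most $(T+1)2^S\le2^{2S}$ configurations.

Set $I=3S/\log H$. There are at most $(N+1)^N\le H^N$ reading orders. By Lemma 1.3, the probability that some configuration has a reading order with more than $I$ inversions is at most

$$2^{2S}H^NH^{-I}=2^{-S}H^N\le H^{-N}\le2^{-N}.$$

Combining this with Lemma 1.4, we find an instance on which:

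- the run from the initial configuration reaches a complete point;
- it first reads $D>N/2$ distinct equations;
- no configuration has a reading order with more than $I$ inversions.

The record of this run has length at most $T$ and at most $I$ inverted pairs at each position.

Put $m=\lceil12I/D\rceil$. By (3.2), $I\ge6N\ge D$, and so $m\le13I/D$. Using (3.2) again,

$$\frac q{2496}\le\frac{N^2\log H}{156\,S}\le\frac{D^2}{13I}\le\frac Dm\le\frac{D^2}{12I}\le q.$$

Theorem 2.3 therefore applies with $r=\lceil\log q\rceil$. Since $6I/m\le D/2$, it yields

$$\log(2T)>\frac{D}{4rm}\ge\frac{q}{9984\,r}.$$

This proves (3.1). ∎

**Corollary 3.2.** Consider randomized schemes that solve (P1) with probability at least $1/2$ on every instance of Section 1.

(i) If $\Delta=1$ and $S\le n^{2-\delta}$ for a fixed $0<\delta\le1$, then $T\ge2^{\Omega(n^\delta/\log^2n)}$.

(ii) If $\log\Delta$ and $T$ are bounded by polynomials in $n$, then $S=\Omega(n^2\log(\Delta+1)/\log^3n)$.

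*Proof.* Enlarging the workspace only helps, and $q\le n$. For (i), apply Theorem 3.1 with workspace $\lceil n^{2-\delta}\rceil$.

For (ii), apply it with workspace $S'=\max\{S,\lceil n\log(\Delta+1)\rceil\}$. It gives $q=O(\log^2n)$. Since $\log(4n\Delta)=O(\log n\cdot\log(\Delta+1))$, the claimed bound holds for $S'$. For large $n$ it exceeds $\lceil n\log(\Delta+1)\rceil$, so $S'=S$. ∎

For $\Delta=1$, trying all points of $Z$ takes $O(n)$ bits and $2^n$ calls. At linear workspace, the exponent in (i) is thus correct up to a factor $O(\log^2n)$.

**Remark 3.3.** (The optimal value) Add a variable $x_0$, and insert the equation $x_0=\beta$ after the first $N$ equations, where $\beta$ is a random bit. Until a trial point satisfies $Ax=b$, the answers do not depend on $\beta$. Hence (3.1) also holds for deciding, with success probability $2/3$, whether $\max x_0$ is $0$ or $1$.

**Remark 3.4.** (Tolerances) The constraint-identification step of [16] disregards violations of at most $1/h$. Suppose that the coordinates of each trial point are written in the workspace as fractions in binary. The product of their denominators is then less than $2^S$, so every nonzero violation exceeds $2^{-S}$. For such algorithms, a tolerance with $h\ge2^S$ changes none of the answers.

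The value of $h$ obtained from the determinant bound (2.4) of [16] is at least $(\Delta+1)^{n^2}$ for $n\ge4$. This exceeds $2^S$ throughout the range of Theorem 3.1.

**Remark 3.5.** (Proper facets) One may insist that each returned inequality define a face of codimension exactly one. Replace $P_I$ by $P_I\times[0,1]$, with a new variable $x_0$. Replace each returned half-equation $fx\le f_0$ by
$$k(fx-f_0)-x_0\le0,$$
where $k$ is the least positive integer for which the trial point violates this inequality. It defines the facet $x_0=0$. The new answer is a function of the trial point and the old answer, so Theorem 3.1 persists. The size of the coefficients now depends on the trial point.

## 4. SUFFICIENCY OF QUADRATIC WORKSPACE.

In this section $\mathcal D\subseteq Z$ is arbitrary, and the routine may return any violated valid inequality. We use the perturbed objective of [16],

$$c_j=(\Delta+1)^np_j+(\Delta+1)^{n-j}. \tag{4.1}$$

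The function $cx$ is injective on $Z$. If $P_I$ is nonempty, $cx$ has a unique maximizer over $P_I$, now denoted by $x^*$, and this point solves (P1).

The first algorithm runs in polynomial time. Assume that the returned vectors $f$ are integral, with entries at most $K\ge1$ in absolute value. The algorithm alternates perceptron steps with a change of coordinates, as do the rescaling methods of [1], [6] and [8]; see also [7]. To save space, its coordinates are always given by $n$ integer rows that it has already met.

The algorithm stores a nonsingular integer matrix $F$, with rows $f^1,\dots,f^n$, and integer vectors $l\le u$. It maintains

$$l\le Fx^*\le u\qquad\text{if }P_I\ne\emptyset. \tag{4.2}$$

Let $\Gamma=\{i\mid l_i<u_i\}$. For $\xi\in\mathbb R^\Gamma$, define $x(\xi)$ by

$$f^ix(\xi)=\frac{l_i+u_i}2+\xi_i\frac{u_i-l_i}2\quad(i\in\Gamma),\qquad f^ix(\xi)=l_i\quad(i\notin\Gamma).$$

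By (4.2), $x^*=x(\xi^*)$ for some $\xi^*\in[-1,1]^\Gamma$.

For a row vector $a=\sum_i\alpha_if^i$, put
$$\nu(a)=\max_{i\in\Gamma}|\alpha_i|(u_i-l_i)/2.$$
If $\nu(a)>0$, let $g(a)\in[-1,1]^\Gamma$ be the gradient of $\xi\mapsto a\,x(\xi)/\nu(a)$. Set $M=100n^6$.

**Step 0:** (Initialization) Let $F$ be the identity matrix, $l=0$ and $u=(\Delta,\dots,\Delta)$.

**Step 1:** (New phase) If $\Gamma$ is empty, call the routine at the solution $y$ of $Fy=l$ and go to Step 4. Otherwise set $z=(z_0,(z_i)_{i\in\Gamma})=0$, perform Step 2 a total of $M$ times, and go to Step 3.

**Step 2:** (Cut) Choose $a$ and $\xi$ as follows.

- If $z_0>|z_i|$ for all $i\in\Gamma$, put $\xi_i=z_i/z_0$ and call the routine at $y=x(\xi)$. Set $a=f$ if it returns $fx\le f_0$, and $a=-c$ if $y\in P_I$. If $\nu(a)=0$, go to Step 4.
- Otherwise choose $i\in\Gamma$ and $s=\pm1$ with $sz_i\ge z_0$. Set $a=sf^i$ and $\xi=se_i$, where $e_i$ is the unit vector.

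Put $h=(g(a)\cdot\xi,\,-g(a))$. Round its entries to multiples of $1/M$, obtaining $\tilde h$, and add $\tilde h$ to $z$.

**Step 3:** (Exchange) By Carathéodory's theorem, write $z=\sum_k\lambda_k\tilde h_k$ using at most $n+2$ vectors from this phase, with $\lambda_k\ge0$ and $\sum_k\lambda_k=M$. Let $a$ and $\xi$ belong to the term with the largest weight. Choose $i\in\Gamma$ attaining $\nu(a)$. Replace $f^i$ by $a$, and replace $l_i,u_i$ by the least and greatest integers in

$$[\,a\,x(\xi)-\nu(a),\ a\,x(\xi)\,]\ \cap\ [-\Delta\|a\|_1,\ \Delta\|a\|_1]. \tag{4.3}$$

Here $x(\xi)$ and $\nu(a)$ are computed before the replacement. If (4.3) contains no integer, declare infeasibility. Otherwise go to Step 1.

**Step 4:** (Termination) If $y\in P_I$, output $y$. Otherwise declare infeasibility.

**Lemma 4.1.** If $P_I\ne\emptyset$ and (4.2) holds at the start of a phase that reaches Step 3, then $ax^*$ lies in (4.3).

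*Proof.* In the first alternative of Step 2 we have $h\cdot z=0$. In the second, $h\cdot z=z_0-sz_i\le0$. Also $\|\tilde h\|_1\le3n$, so $\|z\|_1\le3nM$ throughout the phase. It follows that $\tilde h\cdot z\le3n$.

Each step thus increases $\|z\|_2^2$ by at most $6n+9n^2\le16n^2$. At the end of the phase, $\|z\|_2\le4n\sqrt M$.

Put $\zeta=(1,\xi^*)$. In every step,

$$h\cdot\zeta=\frac{a\,x(\xi)-ax^*}{\nu(a)}\ge0. \tag{4.4}$$

The sign follows from validity of the returned inequality, from optimality of $x^*$, or from (4.2), according to the choice of $a$. Furthermore,

$$\sum_k\lambda_k\,h_k\cdot\zeta\le z\cdot\zeta+(n+1)\le5n^2\sqrt M.$$

All terms on the left are nonnegative, and the largest weight is at least $M/(2n)$. For that term, $h\cdot\zeta\le10n^3/\sqrt M=1$. By (4.4), $ax^*$ lies in the first interval of (4.3). It lies in the second because $x^*\in Z$. ∎

**Theorem 4.2.** Suppose that the routine returns integer vectors $f$ with entries at most $K$ in absolute value. Apart from the resources used by the routine, the above algorithm solves (P1) in time polynomial in $n$, $\log(\Delta+1)$, $\log K$ and $\log\bar p$, with workspace

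$$O\big(n^2\log(n\Delta K)+n\log\bar p\big).$$

*Proof.* An exchange keeps $F$ nonsingular, since $\alpha_i\ne0$. By Lemma 4.1 it preserves (4.2), and a declaration of infeasibility in Step 3 is correct.

Suppose that Step 4 is reached and $P_I\ne\emptyset$. If $\Gamma$ is empty, then $y=x^*$. Otherwise $\nu(a)=0$, and hence $ay=ax^*$. This is impossible for a valid inequality violated by $y$. So $y\in P_I$ and $cy=cx^*$, which again gives $y=x^*$. If $P_I$ is empty, Step 4 declares this. Thus the output is always correct.

Let $L=n\log(n\Delta K)+\log\bar p$. At most one row of $F$ equals $\pm c$, and all other rows have entries bounded by $K$. By Hadamard's inequality and (4.3), both the numerator and the denominator of

$$\Phi=\frac{\prod_{i\in\Gamma}(u_i-l_i)}{|\det F|}$$

are positive integers of $O(L)$ bits.

An exchange multiplies $|\det F|$ by $|\alpha_i|$. The new width in row $i$ is at most $\nu(a)=|\alpha_i|(u_i-l_i)/2$. So each exchange either removes $i$ from $\Gamma$ or at least halves $\Phi$. There are therefore $O(nL)$ phases.

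It remains to bound the space. The data $F,l,u$ take $O(nL)$ bits. We maintain the representation needed in Step 3 during the phase, in the form

$$(z,t)=\sum_k\lambda_k(\tilde h_k,1),$$

where $t$ counts the steps so far, the weights are positive, and the vectors $(\tilde h_k,1)$ are linearly independent. A new vector enters with weight one and creates at most one linear dependency. If it does, we change the weights along that dependency until one vanishes, and discard the terms of weight zero.

At most $n+3$ terms are ever held. Each needs $O(n\log(nK))$ bits for $\tilde h$, $\xi$ and $a$, where $\pm c$ is stored as a flag. The weights are the unique solution of a linear system whose entries, after multiplication by $M$, are integers polynomial in $n$. So each weight has $O(n\log n)$ bits.

By Cramer's rule, all numbers to be computed, including the coordinates of $x(\xi)$ and the $\alpha_i$, come from determinants of $O(L)$ bits. We compute these one at a time, by elimination modulo primes of $O(\log L)$ bits and Chinese remaindering. This takes polynomial time and $O(n^2\log L+L)$ bits. Since $L\ge n\log n$, the total workspace is $O(nL)$. ∎

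For comparison, [16] shows that facets can always be written with $K\le n^{n/2}\Delta^n$. With this value, Theorem 4.2 gives workspace $O(n^3\log(n\Delta)+n\log\bar p)$. The estimates in [16] give $O(n^5\log(n\Delta)+n^3\log\bar p)$.

If computation between calls is free, the dependence on $K$ disappears. The second algorithm is an ellipsoid method that passes to the affine hull of the remaining integer points, in the spirit of [10] and [11]. It stores each ellipsoid at low precision relative to an integer simplex.

For $X\subseteq Z$ with $|X|\ge2$, let $V(X)$ be the least volume of an ellipsoid in $\operatorname{aff}X$ that contains $X$. Volumes are measured in $\operatorname{aff}X$.

**Lemma 4.3.** There is a family $\mathcal E$ of $2^{O(n^2\log(n\Delta))}$ ellipsoids with the following property. Every $X\subseteq Z$ with $|X|\ge2$ lies in some $E\in\mathcal E$ with $\operatorname{aff}E=\operatorname{aff}X$ and
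$$\operatorname{vol}E\le e^{1/(8n)}V(X).$$

*Proof.* Let $d=\dim\operatorname{aff}X$, and choose $v^0,\dots,v^d\in X$ spanning a simplex of maximum volume. Use coordinates with origin $v^0$ and basis $v^i-v^0$. By maximality, $X\subseteq[-1,1]^d$.

Write the smallest ellipsoid containing $X$ as $E_0=g_0+G_0B$, where $B$ is the unit ball. By John's theorem [10, Section 3.1], $g_0+G_0B/d\subseteq\operatorname{conv}X$. So the entries of $g_0$ and $G_0$ are at most $n$ in absolute value. Moreover, $E_0$ contains the standard simplex, whose inradius is $1/(d+\sqrt d)\ge1/(2n)$. Thus $\|G_0^{-1}\|\le2n$.

Put $\eta=1/(48n^4)$ and $\rho=2n^2\eta$. Round the entries of $g_0$ and $(1+2\rho)G_0$ to multiples of $\eta$, obtaining $g$ and $G$. Then $\|G_0^{-1}(g-g_0)\|\le\rho$, and the singular values of $G_0^{-1}G$ lie in $[1+\rho,1+3\rho]$.

Hence $E=g+GB$ contains $E_0$, and its volume is larger by a factor of at most $(1+3\rho)^n\le e^{1/(8n)}$. The points $v^i$ and the entries of $g$ and $G$ take $O(n^2\log(n\Delta))$ bits in all. ∎

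**Theorem 4.4.** There is a deterministic scheme with workspace $O(n^2\log(n\Delta))$ and $O(n^3\log(n\Delta))$ calls that solves (P1) for every $\mathcal D\subseteq Z$ and every routine. No bound is asserted on its computation between calls.

*Proof.* The scheme stores some $E\in\mathcal E$ that contains $x^*$ if $P_I\ne\emptyset$. It starts with the ellipsoid given by Lemma 4.3 for $X=Z$. It calls the routine at the center $y$ of $E$, and sets

$$X=\begin{cases}\{x\in Z\cap E\mid fx\le f_0\}&\text{if } fx\le f_0 \text{ is returned},\\ \{x\in Z\cap E\mid cx\ge cy\}&\text{if } y\in P_I.\end{cases}$$

If $x^*$ exists, it belongs to $X$. So if $X$ is empty, the problem is infeasible. If $X$ is a single point, one further call at that point settles the problem. Otherwise the scheme replaces $E$ by the ellipsoid of Lemma 4.3 for $X$.

Suppose that the dimension $d$ does not drop in this replacement. The function defining the cut is nonconstant on $\operatorname{aff}E$. For $f$ this holds because $fx<fy$ on $X$, and for $c$ because $cx$ is injective on $Z$.

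Thus $X$ lies in one half of $E$. A half-ellipsoid is contained in an ellipsoid whose volume is at most $e^{-1/(2(d+1))}\le e^{-1/(4n)}$ times that of the whole [10, Section 3.1]. The stored volume is therefore multiplied by at most $e^{-1/(8n)}$.

When a dimension $d$ is first reached, the stored volume is at most $2(2\sqrt n\,\Delta)^d$. It is always at least $1/d!$, since $E$ contains an integer $d$-simplex. Hence $O(n^2\log(n\Delta))$ calls are made in each of at most $n$ dimensions. ∎

**Corollary 4.5.** Let $\log\Delta$ be bounded by a polynomial in $n$. The workspace needed to solve (P1) with polynomially many black-box calls, for all routines and for polytopes of arbitrary dimension, lies between

$$\Omega\big(n^2\log(\Delta+1)/\log^3n\big)\qquad\text{and}\qquad O\big(n^2\log(n\Delta)\big).$$

The same two bounds hold for polynomial-time algorithms when $\bar p$ and the permitted coefficient bound $K\ge4n\Delta$ are polynomial in $n\Delta$.

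*Proof.* The lower bound is Corollary 3.2(ii), with $\mathcal D=\{x^*\}$ and the list of equations described in Section 1. The upper bounds are Theorems 4.4 and 4.2. ∎
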